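\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\n}{\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second-order dynamical systems that reach the minimizer\\ in finite time by friction alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the trajectories of $\ddot x+a(t)\dot x+\nabla g(x)=0$ can converge when only the nonnegative scalar friction $a$ may be chosen, so that nothing is gained by rescaling time. We construct a feedback rule that sees only the gradients along the past trajectory. It brings every trajectory exactly to the minimizer in finite time, provided that $g$ is strongly convex with H\"older continuous Hessian and that the Hessian at the minimizer has simple eigenvalues. This spectral condition is necessary. In the presence of a multiple eigenvalue the rule converges at a doubly exponential rate, and no feedback rule can guarantee more on $C^k$ functions, for any $k$. If the gradient is merely Lipschitz continuous, exponential convergence is the best possible in dimension at least two. We also obtain doubly exponential rates for nonconvex Kurdyka--\L{}ojasiewicz functions with exponent $1/2$, including those with nonisolated minima.
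\end{abstract}

\section{Introduction}

Let $g:\R^n\to\R$ have an $L$-Lipschitz continuous gradient. A standard continuous-time approach to the problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x)
\end{equation}
is the system
\begin{equation}\label{DS}\tag{DS}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\n g(x(t))=0,
\end{equation}
where $\alpha\ge0$ and $\beta$ is smooth, positive and nondecreasing. Rates for \eqref{DS} can be made arbitrarily fast by a change of time. The quantity $\int_0^t\sqrt\beta$ is invariant under such changes. If it is taken as the new time variable, \eqref{DS} becomes
\begin{equation}\label{HB}\tag{HB}
\left\{
\begin{aligned}
&\ddot x(t)+a(t)\dot x(t)+\n g(x(t))=0,\\
&x(0)=x^0,\quad \dot x(0)=v^0,
\end{aligned}
\right.
\end{equation}
with $a=\alpha\beta^{-1/2}+\frac12\dot\beta\beta^{-3/2}\ge0$. The invariant question is therefore how fast a ball can be brought to the bottom of an unknown potential by braking alone.

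We show that for a generic smooth minimum this can be done in finite time, in every dimension. We also identify the exceptional Hessians and determine the order of the best rate for them.

\subsection{Related results}

Our starting point is the work of Karapetyants and L\'aszl\'o \cite{KL}. For $\beta=\kappa\alpha^2$ with $\alpha\to+\infty$, $\dot\alpha/\alpha^2\to0$ and some further conditions, they obtain the superlinear rate $\exp(-c\int^t\alpha)$ when the \L{}ojasiewicz exponent is $1/2$. The corresponding friction in \eqref{HB} is $\kappa^{-1/2}(1+\dot\alpha/\alpha^2)$, which tends to a constant. In the invariant time their rate is thus exponential, as for the constant friction of \cite{BBJ}. Their rate theorem also contains a finite-time alternative, but it requires an exponent below $1/2$ for a regularization of $g$, and the computation in \cite[Section~6]{KL} excludes this. On time rescaling and ways of normalizing it, see \cite{WW,MJ,USM}.

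For \eqref{HB} with constant friction, the exact worst-case exponential rates on strongly convex functions are given in \cite{PT}. Closed-loop damping is studied in \cite{ABC}, and restart rules with exponential rates in \cite{SBC,SC}.

The closest earlier result is due to Ghisi, Gobbino and Haraux \cite{GGH}. For a finite-dimensional \emph{linear} system with \emph{known} eigenvalues, they achieve any prescribed decay rate by pulses of friction placed a quarter period apart. With complete stops in place of pulses, such a system is brought to rest at the origin after finitely many steps; see also the product formula of Wang \cite[Lemma~4]{Wang}. For $n=1$, Scagliotti and Colli Franzone \cite{SC} observe that a frictionless ball reaches a minimizer at its first restart. These arguments do not give exact arrival for a nonquadratic function in dimension $n\ge2$, because the nonlinearity excites again the modes that have been removed.

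Other finite-time results for inertial systems are of a different nature. Dry friction stops the ball, but in general not at a critical point \cite{AAC}. The systems of Shi \cite{Shi} reach the minimizer, but they alter the restoring force or the kinetic energy. Prescribed-time controllers \cite{SWHK} use an unbounded gain on the position. In \eqref{HB} the force is exactly $-\n g$, and the only control is scalar and dissipative.

Several of our ingredients come from elsewhere. The friction $c/(T-t)$ appears in \cite{SRR}, where it makes the final gradient small. Waiting until a recurrent motion comes close to a target and then applying small corrections is the strategy of \cite{OGY}. Dyadic time intervals are classical in null controllability \cite{LR}. Section~\ref{sec:KL} combines the quarter periods of \cite{GGH} with a frequency fit of Prony type. For related spectral step sizes in discrete time see \cite{Fl}, and \cite{Gu} for doubly exponential rates on quadratics. Our lower bounds use a resisting oracle in the sense of \cite{NY}.

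\subsection{A model result}

A \emph{feedback rule} chooses $a(t)$ from what has been seen of $g$ near the past trajectory. It is of \emph{first order} if it uses only the gradients on that trajectory. Precise definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:model}
For all $n$ and $L$ there is a first-order feedback rule with the following properties. Let $g$ be strongly convex with $L$-Lipschitz gradient and minimizer $\bar x$, and let $(x^0,v^0)\ne(\bar x,0)$.
\begin{enumerate}
\item \textbf{Simple spectrum.} If $\n^2g$ is H\"older continuous near $\bar x$ and $\n^2g(\bar x)$ has simple eigenvalues, then
\[
\boxed{\text{the trajectory of \eqref{HB} arrives at $\bar x$ in finite time.}}
\]
\item \textbf{Arbitrary spectrum.} If $\n^2g$ is H\"older continuous near $\bar x$, then either the trajectory arrives at $\bar x$ in finite time or, for some $c_0>0$ and all large $t$,
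\[
\boxed{\|x(t)-\bar x\|\le\exp(-e^{c_0t}).}
\]
\item \textbf{Low regularity.} In every case the trajectory arrives at $\bar x$ in finite time or converges to it at least exponentially. In the latter case $\|x(t)-\bar x\|^{1/t}\to0$ if $g$ is of class $C^2$.
\end{enumerate}
Conversely, let $n\ge2$, let $A$ be positive definite with $\|A\|<L$, and fix any initial state and any feedback rule on this class of functions.
\begin{enumerate}
\setcounter{enumi}{3}
\item If $A$ has a multiple eigenvalue, then for every $k\ge2$ the class contains a $C^k$ function with $\n^2g(\bar x)=A$ for which, at all times,
\[
\boxed{\|x(t)-\bar x\|\ge\exp(-e^{C(1+t)}).}
\]
\item Whatever $A$ is, the class contains a $C^2$ function with $\n^2g(\bar x)=A$ whose minimizer is not reached in finite time. It also contains a function for which $\|x(t)-\bar x\|\ge e^{-C(1+t)}$ at all times.
\end{enumerate}
\end{theorem}

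Thus, among functions with H\"older continuous Hessian and $\n^2g(\bar x)=A$, arrival in finite time can be guaranteed if and only if $A$ has simple eigenvalues.

The mechanism is the following. Friction acts along the velocity and cannot turn the ball, but a slower ball is deflected more by the gradient. When the eigenvalues are distinct, this gives control in all directions, with a gain bounded below by a fixed power of the remaining time $\tau$. Under the friction $c/\tau$, a well aimed ball is at distance of order $\tau^{c+1}$ from $\bar x$. For large $c$, the nonlinear terms and the estimation errors therefore vanish faster than the gain. Inside a multiple eigenspace the linearized force is central, and this control is lost.

\subsection{The outline of the paper}

Section~\ref{sec:prelim} contains the definitions and the basic estimates. Section~\ref{sec:lin} treats the linearized system, and Section~\ref{sec:finite} proves arrival in finite time, without convexity. Section~\ref{sec:KL} gives convergence and superlinear rates under the Kurdyka--\L{}ojasiewicz (KL) inequality. Section~\ref{sec:lower} proves the lower bounds and Theorem~\ref{thm:model}. The facts on KL functions that we use are stated in Appendix~\ref{app}.

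\section{Feedback rules and energy estimates}\label{sec:prelim}

A \emph{friction} is a locally integrable function $a:[0,T)\to[0,+\infty)$, where $0<T\le+\infty$. Since $\n g$ is Lipschitz continuous, \eqref{HB} then has a unique solution on $[0,T)$ with $x$ and $\dot x$ locally absolutely continuous. It \emph{arrives at $\bar x$ in finite time} if $T<+\infty$ and $x(t)\to\bar x$ as $t\to T$. The frictions that we construct are piecewise smooth.

\begin{definition}\label{def:fb}
Fix an initial state and a class $\mathcal G$ of functions. A \emph{feedback rule} assigns to each $g\in\mathcal G$ a friction $a_g$ on $[0,T_g)$, with trajectory $x_g$, subject to the following condition. If $t<T_g$ and $\tilde g\in\mathcal G$ coincides with $g$ on a neighborhood of $x_g([0,t])$, then $t<T_{\tilde g}$ and $a_{\tilde g}=a_g$ almost everywhere on $[0,t]$. The rule is of \emph{first order} if this conclusion holds as soon as $\n\tilde g=\n g$ on $x_g([0,t])$.
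\end{definition}

Whenever one of our rules has to choose among several objects, a selection depending only on the observed data is fixed once and for all. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Put
\[
E(t)=g(x(t))+\tfrac12\|\dot x(t)\|^2,\qquad R(t)=\|\n g(x(t))\|+\|\dot x(t)\|.
\]
We have $\dot E=-a\|\dot x\|^2$, so $E$ is nonincreasing. If $g$ is bounded below, this identity also gives $E(t)-\inf g\ge(E(0)-\inf g)\exp(-2\int_0^ta)$. Superlinear decay of the energy therefore requires unbounded friction.

For $\nu\in(0,1]$ we consider the condition
\begin{equation}\label{H}\tag{H$_\nu$}
\n g(x)=A(x-\bar x)+O(\|x-\bar x\|^{1+\nu})\quad\text{as }x\to\bar x,\qquad A\text{ symmetric}.
\end{equation}
It holds if $\bar x$ is a critical point near which $\n^2g$ is $\nu$-H\"older continuous. The linearized system is
\begin{equation}\label{lin}
\ddot\xi+a(t)\dot\xi+A\xi=0.
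\end{equation}

\begin{lemma}\label{lem:local}
Assume \eqref{H} with $A$ positive definite. There is a neighborhood $U$ of $(\bar x,0)$ which is forward invariant for every friction. If the state is in $U$ at time $t$ and $t'\ge t$, then, with constants independent of the friction:
\begin{itemize}
\item[(i)] $R(t)\asymp\|x(t)-\bar x\|+\|\dot x(t)\|$ and $R(t')\lesssim R(t)$;
\item[(ii)] the solution of \eqref{lin} with data $(x(t)-\bar x,\dot x(t))$ at time $t$ satisfies
\[
\|x(t')-\bar x-\xi(t')\|+\|\dot x(t')-\dot\xi(t')\|\lesssim(t'-t)R(t)^{1+\nu}.
\]
\end{itemize}
Statement (i) also holds for strongly convex $g$ without \eqref{H}.
\end{lemma}

\begin{proof}
In both cases $g(x)-g(\bar x)\asymp\|x-\bar x\|^2$ and $\|\n g(x)\|\asymp\|x-\bar x\|$ near $\bar x$. Let $U$ be the component of $(\bar x,0)$ in an open sublevel set of the energy, at a level slightly above $g(\bar x)$. It is invariant and $R^2\asymp E-g(\bar x)$ on it, which gives (i). The difference $d=x-\bar x-\xi$ solves \eqref{lin} with zero data and a right-hand side $f=O(R(t)^{1+\nu})$. Since $a\ge0$, the derivative of $(\|\dot d\|^2+\ip{Ad}{d})^{1/2}$ is at most $\|f\|$. This gives (ii).
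\end{proof}

\section{Analysis of the linearized system}\label{sec:lin}

Fix $c\ge2$ and $M\ge n$. Constants in this section depend only on $n,c,M$, unless stated otherwise. A list of $m\le n$ numbers $\lambda_i$ is \emph{admissible} if they lie in $[1/M,M]$ and their mutual distances are at least $1/M$. Let $\mathcal A_M$ be the compact set of symmetric matrices whose $n$ eigenvalues form an admissible list. Each mode of \eqref{lin} solves
\begin{equation}\label{mode}
\ddot\xi+a(t)\dot\xi+\lambda\xi=0.
\end{equation}
Given a final time $T$, we call $-\xi(t)/\big((T-t)\dot\xi(t)\big)$ the \emph{ratio} of $\xi$ at time $t$.

Define $\phi_0=1$ and $\phi_l=-\phi_{l-1}/(2l(c+1+2l))$ for $l\ge1$, and set
\[
\Phi(z)=\sum_{l\ge0}\phi_lz^l,\qquad \Psi(z)=\sum_{l\ge0}(c+1+2l)\phi_lz^l,\qquad F=\Phi/\Psi .
\]
The function $F$ is analytic near $0$, and $F(0)=1/(c+1)$. For $a=c/(T-t)$, substitution shows that $(T-t)^{c+1}\Phi(\lambda(T-t)^2)$ solves \eqref{mode}. This solution vanishes at time $T$, and its ratio is $F(\lambda(T-t)^2)$. We want to keep several modes on such solutions with a single friction.

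The functions $\sigma^{c+2j}$ are linearly independent on $(\frac12,1)$. We can therefore fix $\psi_0,\dots,\psi_{n-1}\in C_c^\infty(\frac12,1)$ with $\sum_l|\psi_l|\le1$ such that, for $0\le j,l<n$,
\[
\int_{1/2}^1\psi_l(\sigma)\sigma^{c+2j}\,d\sigma\ne0\quad\text{if and only if}\quad j=l.
\]
For $u=(u_0,\dots,u_{m-1})$ with $\|u\|\le1$, put $\psi_u=\sum_lu_l\psi_l$ and define on $[T-\tau,T-\tau/2]$ the friction
\[
a_u(t)=\frac{c+\psi_u(\sigma)}{T-t},\qquad \sigma=\frac{T-t}{\tau}.
\]

\begin{lemma}[Steering]\label{lem:steer}
There are $\tau_0\in(0,1)$ and $K\ge1$ such that, for $0<\tau\le\tau_0$, the map $\lambda\mapsto F(\lambda\tau^2)$ is $1$-Lipschitz on $[0,M]$ and the following hold.
\begin{itemize}
\item[(i)] Let $\lambda\in[0,M]$, $\|u\|\le\tau^{2n}$ and $|y-F(\lambda\tau^2)|\le\tau^{4n}$. Let $\xi$ solve \eqref{mode} with friction $a_u$ and have ratio $y$ at time $T-\tau$. Then, on $[T-\tau,T-\tau/2]$,
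\[
\frac\tau K\le\Big|\frac{\xi(t)}{\dot\xi(t)}\Big|\le\tau,\qquad
\Big|\log\frac{\dot\xi(t)}{\sigma^c\,\dot\xi(T-\tau)}\Big|\le K\tau^2 .
\]
The ratio $S(\lambda,y,u)$ at time $T-\tau/2$ satisfies
\[
|S(\lambda,y,u)-S(\lambda',y',u)|\le K(|\lambda-\lambda'|+|y-y'|)
\]
for any two such pairs $(\lambda,y)$ and $(\lambda',y')$.
\item[(ii)] If $\lambda_1,\dots,\lambda_m$ is admissible and $|y_i-F(\lambda_i\tau^2)|\le\tau^{4n}$ for all $i$, there is $u\in\R^m$ with $\|u\|\le\tau^{2n}$ and
\[
S(\lambda_i,y_i,u)=F(\lambda_i\tau^2/4),\qquad i=1,\dots,m.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let primes denote derivatives in $\sigma$, and put $z=\lambda\tau^2$ and $Y=\xi/\xi'$. The ratio equals $Y/\sigma$, and
\begin{equation}\label{ricc}
Y'=1-\frac{c+\psi_u}{\sigma}Y+zY^2,\qquad Y(1)=y,\qquad (\log|\xi'|)'=\frac{c+\psi_u}{\sigma}-zY .
\end{equation}
For $(z,y,u)=(0,\frac1{c+1},0)$ the solution is $Y=\sigma/(c+1)$. For $(z,y,u)$ in a fixed small closed ball around this point, $Y$ therefore exists on $[\frac12,1]$, takes values in $[\frac1{4c+4},1]$, and depends smoothly on $(z,y,u)$ with bounded derivatives. For small $\tau$ all our data lie in this ball. Integrating the last equation in \eqref{ricc} completes (i). The claim on $F$ is clear for small $\tau$.

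For (ii), put $z_i=\lambda_i\tau^2$. Let $J_{il}$ be the derivative of $Y(\frac12)$ with respect to $u_l$ at the point $(z_i,F(z_i),0)$. There $Y=\phi/\phi'$, where $\phi=\sigma^{c+1}\Phi(z_i\sigma^2)$ and $\phi'=\sigma^c\Psi(z_i\sigma^2)$. The function $Z=\partial Y/\partial u_l$ solves
\[
Z'=(2z_iY-c/\sigma)Z-\psi_lY/\sigma,\qquad Z(1)=0 .
\]
By \eqref{ricc}, this equation can be written as $(\sigma^{-c}\phi'^2Z)'=-\psi_l\,\sigma^c\,(\Phi\Psi)(z_i\sigma^2)$. Hence
\[
J_{il}=\frac{2^c}{\Psi(z_i/4)^2}\int_{1/2}^1\psi_l(\sigma)\,\sigma^c\,(\Phi\Psi)(z_i\sigma^2)\,d\sigma
=\frac{2^c}{\Psi(z_i/4)^2}\big(h_lz_i^l+O(z_i^n)\big).
\]
The $l$-th Taylor coefficients of $\Phi$ and $\Psi$ have sign $(-1)^l$, so the same is true for $\Phi\Psi$. By the choice of $\psi_l$, the constants $h_l$ are thus nonzero. Divide each row of $J$ by its prefactor, and column $l$ by $h_l\tau^{2l}$. The result is the Vandermonde matrix $(\lambda_i^l)$ up to $O(\tau^2)$. Since the list is admissible, for small $\tau$ we obtain
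\begin{equation}\label{Jinv}
\|J^{-1}\|\lesssim\tau^{-2n+2}.
\end{equation}

Let $\Gamma_i(u)$ be the value of $Y(\frac12)-\frac12F(z_i/4)$ for the data $(z_i,y_i,u)$. Then $\|\Gamma(0)\|\lesssim\tau^{4n}$, and $\|D\Gamma(u)-J\|\lesssim\tau^{2n}$ on the ball $\|u\|\le\tau^{2n}$. By \eqref{Jinv}, the map $u\mapsto u-J^{-1}\Gamma(u)$ has Lipschitz constant $O(\tau^2)$ on this ball and moves its center by $O(\tau^{2n+2})$. For small $\tau$ it is a contraction of the ball into itself. Its fixed point satisfies $\Gamma(u)=0$.
\end{proof}

A constant friction is enough to bring the modes into the range of Lemma~\ref{lem:steer}.

\begin{lemma}[Alignment]\label{lem:align}
There is $W<+\infty$ with the following property. For every admissible list $\lambda_1,\dots,\lambda_m$ and all data $(\xi_i(0),\dot\xi_i(0))\in\R^2\setminus\{0\}$, there are a constant friction $a_0\in[0,1]$ and a time $t\in[0,W]$ at which the solutions of \eqref{mode} satisfy
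\begin{equation}\label{aligned}
\dot\xi_i(t)\ne0,\qquad\Big|-\frac{\xi_i(t)}{\tau_0\dot\xi_i(t)}-F(\lambda_i\tau_0^2)\Big|<\frac14\tau_0^{4n},\qquad i=1,\dots,m.
\end{equation}
\end{lemma}

\begin{proof}
The analytic functions $s\mapsto\sqrt{\lambda_i-s}$ are linearly independent, because their derivatives at $0$ form a Vandermonde matrix up to nonzero row and column factors. Each nontrivial integer combination of them therefore has at most countably many zeros. So we can choose $a_0\in(0,1]$ for which the numbers $\omega_i=\sqrt{\lambda_i-a_0^2/4}$ are positive and rationally independent.

The nonzero complex numbers $\zeta_i=\dot\xi_i+(a_0/2+\mathrm i\omega_i)\xi_i$ satisfy $\dot\zeta_i=(-a_0/2+\mathrm i\omega_i)\zeta_i$. Condition \eqref{aligned} says that $(\arg\zeta_i)_i$ belongs to a nonempty open subset of the torus. By Kronecker's theorem this happens at some $t>0$. The same pair $(a_0,t)$ works for all nearby lists and data. Since the data can be normalized to lie on the unit circle, compactness gives $W$.
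\end{proof}

The last lemma shows that a mode can be identified from a short piece of the trajectory.

\begin{lemma}[Identification]\label{lem:ident}
Let $A,B\in\mathcal A_M$, and let $Ae=\lambda e$ with $\|e\|=1$.
\begin{itemize}
\item[(i)] Let $0<\tau\le1$ and $K_1\ge1$. Let $\xi$ solve \eqref{lin} on an interval where $a$ is smooth and $|a^{(l)}|\le K_1\tau^{-1-l}$ for $0\le l\le2n$. Assume that $\|(B-A)(\xi(s)-\xi(s'))\|\le\eta$ for all $s,s'$ in this interval, and that $|\ip\xi e|\ge b>0$ on a subinterval of length $\tau/K_1$. Then
\[
\|(B-A)e\|\le C(n,M,K_1)\,\tau^{-2n}\eta/b .
\]
\item[(ii)] If $\|(B-A)e\|\le\epsilon\le1/(4M)$, then $B$ has an eigenvalue $\hat\lambda$ and a corresponding unit eigenvector $\hat e$ with $|\hat\lambda-\lambda|\le\epsilon$ and $\|\hat e-e\|\le2M\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The scalar operator $D=-\partial_t^2-a\partial_t$ annihilates constants and satisfies $D\xi=A\xi$. Let $Q$ be the polynomial of degree $n$ that equals $1$ at $\lambda$ and vanishes at $0$ and at the other eigenvalues of $A$. For fixed $s'$,
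\[
Q(D)\big[(B-A)(\xi-\xi(s'))\big]=\ip\xi e\,(B-A)e .
\]
Integrate this against a rescaled bump function $\chi\ge0$ of integral $1$, supported in the interior of the subinterval. The right-hand side gives a vector of norm at least $b\|(B-A)e\|$. After integration by parts, the left-hand side has norm at most $\eta\|Q(D)^*\chi\|_{L^1}\le C\tau^{-2n}\eta$.

(ii) Since $\|(B-\lambda)e\|\le\epsilon$, some eigenvalue $\hat\lambda$ is within $\epsilon$ of $\lambda$. The others are at distance at least $3/(4M)$ from $\lambda$. The component of $e$ orthogonal to $\hat e$ thus has norm at most $4M\epsilon/3$. It remains to choose the sign of $\hat e$.
\end{proof}

\section{Convergence in finite time}\label{sec:finite}

For an integer $M\ge n$, put
\[
\nu=1/M,\qquad c=24nM,\qquad \e_m=\frac{m\nu}{4n}\quad(0\le m\le n),
\]
and take $\tau_0,K,W$ from Lemmas~\ref{lem:steer} and \ref{lem:align}. To \emph{fit} on a past time interval means to choose $B\in\mathcal A_M$ minimizing
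\[
\max_{s,s'}\big\|\n g(x(s))-\n g(x(s'))-B(x(s)-x(s'))\big\|,
\]
where $s,s'$ range over that interval. A \emph{mode} of $B$ is an eigenvalue $\hat\lambda$ with a unit eigenvector $\hat e$; the sign of $\hat e$ plays no role. Its estimated position and velocity at time $t$ are
\[
\hat x=\ip{\n g(x(t))}{\hat e}/\hat\lambda,\qquad \hat v=\ip{\dot x(t)}{\hat e},
\]
and its estimated amplitude is $|\hat x|+|\hat v|$.

A mode of very small amplitude cannot be identified or steered reliably. We therefore try to land with $m=1,2,\dots,n$ modes in turn. An \emph{attempt of order $m$} consists of three phases.

\begin{enumerate}
\item \textbf{Observation.} Use $a=0$ for one unit of time and fit on this interval. Select the $m$ modes with the largest estimated amplitudes at its end. Abandon the attempt if one of these amplitudes is zero.
\item \textbf{Alignment.} Apply Lemma~\ref{lem:align} to the estimates $\hat\lambda_i$ and $(\hat x_i,\hat v_i)$ of the selected modes. Use the resulting constant friction for the resulting length of time.
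\item \textbf{Landing.} Let $t_0$ be the current time. Put $T=t_0+\tau_0$, $\tau_k=2^{-k}\tau_0$ and $t_k=T-\tau_k$. At each time $t_k$ with $k\ge1$, fit on $[t_{k-1},t_k]$ and replace each selected mode by the mode of the new matrix with the nearest eigenvalue. At each time $t_k$ with $k\ge0$, then check that
\begin{itemize}
\item[\textbf{(T1)}] $|\hat v_i|\ge R(t_k)^{1+\e_m}>0$ for every selected mode;
\item[\textbf{(T2)}] the selected modes are distinct, and $\hat y_i=-\hat x_i/(\tau_k\hat v_i)$ satisfies $|\hat y_i-F(\hat\lambda_i\tau_k^2)|\le\tau_k^{4n}$.
\end{itemize}
If a test fails, abandon the attempt. Otherwise use on $[t_k,t_{k+1}]$ the friction $a_u$ given by Lemma~\ref{lem:steer}(ii) for $\tau_k$, $(\hat\lambda_i)$ and $(\hat y_i)$.
\end{enumerate}

A \emph{round} with parameter $M$ consists of attempts of orders $1,\dots,n$, each started when the preceding one is abandoned, followed by one unit of time with $a=1$. The \emph{landing rule} performs rounds with parameters $M_1,M_2,\dots$, a fixed sequence in which every integer $M\ge n$ occurs infinitely often. If an attempt is never abandoned, the friction is defined on $[0,T)$, where $T$ is the final time of that attempt. This is a first-order feedback rule, and it depends only on $n$.

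The main point is that, near the minimizer, an attempt can fail only because a new mode has become large enough to be used. In the next statement $\bar x=0$, and $(\lambda_i,e_i)$ are the eigenvalues and unit eigenvectors of $A$. The true coordinates and amplitudes are $x_i=\ip x{e_i}$, $v_i=\ip{\dot x}{e_i}$ and $b_i=|x_i|+|v_i|$.

\begin{proposition}\label{prop:attempt}
Assume \eqref{H} with $\nu=1/M$ and $A\in\mathcal A_M$. For $1\le m\le n$ and $\kappa>0$ there are $r,\kappa'>0$ with the following property. Suppose that an attempt of order $m$ starts at a state in $U$ where $R=R_*\in(0,r]$ and at least $m$ amplitudes satisfy $b_i\ge\kappa R_*^{1+\e_{m-1}}$. If the attempt is abandoned at time $t$, then $m<n$ and at least $m+1$ amplitudes satisfy $b_i(t)\ge\kappa'R(t)^{1+\e_m}$.
\end{proposition}

\begin{proof}
Write $\e=\e_m$ and $\e'=\e_{m-1}$, so that $0\le\e'<\e\le\nu/4$. The implied constants depend on $g,M,\kappa$, but not on $R_*$ or $k$. We take $r$ small enough wherever this is needed. By Lemma~\ref{lem:local}, $R\lesssim R_*$ throughout.

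Consider a fit on an interval starting at time $t$, and let $\xi$ be the linear solution of Lemma~\ref{lem:local}(ii). The interval has length at most $1$, and $A$ is a competitor in the fit, with error $O(R(t)^{1+\nu})$. Therefore, on this interval,
\begin{equation}\label{fit}
\|(B-A)(\xi(s)-\xi(s'))\|\lesssim R(t)^{1+\nu}.
\end{equation}

\medskip\noindent\textbf{Step 1: observation.}
Each $\xi_i=\ip\xi{e_i}$ is a sinusoid with frequency in $[M^{-1/2},M^{1/2}]$. On some subinterval of length $\gtrsim1$, its modulus is comparable to its amplitude. Let $b_i$ now denote the true amplitudes at the end of the observation. By Lemma~\ref{lem:local}(ii), at least $m$ of them satisfy $b_i\gtrsim R_*^{1+\e'}$. The same lemma, \eqref{fit} and Lemma~\ref{lem:ident}(i) with $\tau=1$ give
\begin{equation}\label{obs}
b_i\|(B-A)e_i\|\lesssim R_*^{1+\nu},\qquad i=1,\dots,n.
\end{equation}
If $b_i\gtrsim R_*^{1+\e'}$, Lemma~\ref{lem:ident}(ii) therefore attaches to $i$ a mode of $B$ with
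\begin{equation}\label{est0}
|\hat\lambda_i-\lambda_i|+\|\hat e_i-e_i\|\lesssim R_*^{\nu-\e'},\qquad
|\hat x_i-x_i|+|\hat v_i-v_i|\lesssim R_*^{1+\nu-\e'}\lesssim R_*^{\nu/2}b_i .
\end{equation}
The second bound remains valid during the alignment. Distinct indices give distinct modes. Hence every selected mode $(\hat\lambda,\hat e)$ has estimated amplitude $\gtrsim R_*^{1+\e'}$.

This estimated amplitude is also $\lesssim\sum_i|\ip{\hat e}{e_i}|b_i+R_*^{1+\nu}$. So $|\ip{\hat e}{e_i}|b_i\gtrsim R_*^{1+\e'}$ for some $i$. From
\[
(\hat\lambda-\lambda_i)\ip{\hat e}{e_i}=\ip{\hat e}{(B-A)e_i}
\]
and \eqref{obs} we get $|\hat\lambda-\lambda_i|\lesssim R_*^{\nu-\e'}$, so $(\hat\lambda,\hat e)$ is the mode attached to $i$. The selected modes thus correspond to a set $I$ of $m$ indices for which $b_i\gtrsim R_*^{1+\e'}$ and \eqref{est0} holds.

\medskip\noindent\textbf{Step 2: alignment.}
The friction and the duration of this phase are bounded. The propagators of \eqref{mode} and their inverses are therefore bounded and Lipschitz continuous in $\lambda$. For $i\in I$, compare at time $t_0$ the state predicted by Lemma~\ref{lem:align}, the true state $(x_i,v_i)$, and the estimate $(\hat x_i,\hat v_i)$. By \eqref{est0} and Lemma~\ref{lem:local}(ii) they differ by $O(R_*^{\nu/2}b_i)$. The predicted state has size $\asymp b_i$, and by \eqref{aligned} so has its velocity. Hence
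\begin{equation}\label{v0}
R_*^{1+\e'}\lesssim|v_i(t_0)|\lesssim R_*,\qquad i\in I.
\end{equation}
Put $\delta=2^{-4n}/(8KM)$, and let $y_i=-x_i/(\tau_kv_i)$ be the true ratio at time $t_k$. For small $r$, the comparison shows that the following statements hold for $k=0$ and all $i\in I$:
\begin{align}
&\big|\log\big(2^{ck}v_i(t_k)/v_i(t_0)\big)\big|\le(K+1)\textstyle\sum_{j<k}\tau_j^2,\label{Ia}\\
&|\hat\lambda_i-\lambda_i|+|\hat y_i-y_i|+|\hat v_i/v_i-1|\le\delta\tau_k^{4n}\quad\text{at time }t_k,\label{Ib}\\
&|y_i-F(\lambda_i\tau_k^2)|\le\tfrac12\tau_k^{4n}\quad\text{at time }t_k.\label{Ic}
\end{align}

\medskip\noindent\textbf{Step 3: landing.}
Assume \eqref{Ia}--\eqref{Ic} for some $k$. Then (T2) holds at $t_k$. We show that if (T1) also holds, then \eqref{Ia}--\eqref{Ic} hold for $k+1$.

Put $\rho_k=R(t_k)$. By (T1) and \eqref{v0}--\eqref{Ib},
\begin{equation}\label{rho}
\rho_k^{1+\e}\le2|v_i(t_k)|\lesssim2^{-ck}R_*,\qquad i\in I.
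\end{equation}
Since $1+\e\le3/2$ and $c\nu/3=8n$, this gives
\begin{equation}\label{small}
\rho_k^{\nu/2}\lesssim(2^{-ck}R_*)^{\nu/3}\lesssim R_*^{\nu/3}\tau_k^{8n}.
\end{equation}
Let $\xi$ solve \eqref{lin} on $[t_k,t_{k+1}]$ with the true data at $t_k$. The control was chosen so that $S(\hat\lambda_i,\hat y_i,u)=F(\hat\lambda_i\tau_{k+1}^2)$. By Lemma~\ref{lem:steer} and \eqref{Ib}, the final ratio of $\xi_i$ satisfies
\begin{equation}\label{linratio}
|S(\lambda_i,y_i,u)-F(\lambda_i\tau_{k+1}^2)|\le(K+1)\delta\tau_k^{4n}\le\tfrac14\tau_{k+1}^{4n}.
\end{equation}
Lemma~\ref{lem:steer}(i) and \eqref{rho} also give
\begin{equation}\label{linsize}
\big|\log\big(2^c\dot\xi_i(t_{k+1})/v_i(t_k)\big)\big|\le K\tau_k^2,\qquad
|\dot\xi_i|\ge|\xi_i|\gtrsim\tau_k\rho_k^{1+\e}\quad\text{on }[t_k,t_{k+1}].
\end{equation}
We have $|a_u^{(l)}|\lesssim\tau_k^{-1-l}$ for $l\le2n$. By \eqref{fit}, \eqref{linsize} and Lemma~\ref{lem:ident}, the matrix fitted at time $t_{k+1}$ has a mode with
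\[
|\hat\lambda_i-\lambda_i|+\|\hat e_i-e_i\|\lesssim\tau_k^{-2n-1}\rho_k^{\nu-\e}.
\]
By \eqref{small} this error is less than $1/(8M)$ for small $r$, uniformly in $k$. The old estimate of $\lambda_i$ was also accurate to $1/(8M)$, so this is the mode that the rule selects.

Using Lemma~\ref{lem:local}, we see that at time $t_{k+1}$ the three pairs $(\xi_i,\dot\xi_i)$, $(x_i,v_i)$ and $(\hat x_i,\hat v_i)$ differ by $O(\tau_k^{-2n-1}\rho_k^{1+\nu-\e})$. By \eqref{linsize} and \eqref{small}, the relative differences in each of the two coordinates, and also $|\hat\lambda_i-\lambda_i|$, are
\[
\lesssim\tau_k^{-2n-2}\rho_k^{\nu-2\e}\lesssim\tau_k^{-2n-2}\rho_k^{\nu/2}\lesssim R_*^{\nu/3}\tau_{k+1}^{4n}.
\]
The ratios are bounded, so they differ by the same order. Together with \eqref{linratio} and \eqref{linsize}, this proves \eqref{Ia}--\eqref{Ic} for $k+1$, for a choice of $r$ that does not depend on $k$.

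\medskip\noindent\textbf{Step 4: abandonment.}
The attempt can thus be abandoned only because (T1) fails at some time $t_k$ where \eqref{Ia}--\eqref{Ic} hold. By \eqref{v0} and $\e'<\e$, we have $k\ge1$. Since (T1) held at $t_{k-1}$,
\begin{equation}\label{old}
b_i(t_k)\gtrsim|v_i(t_{k-1})|\gtrsim\rho_{k-1}^{1+\e}\gtrsim\rho_k^{1+\e},\qquad i\in I.
\end{equation}
Since it fails at $t_k$, some $i\in I$ has $|v_i(t_k)|\le2\rho_k^{1+\e}$. By \eqref{v0} and \eqref{Ia}, it follows that $2^{-ck}R_*^{1+\e'}\lesssim\rho_k^{1+\e}$. For every $i\in I$ we then have
\[
b_i(t_k)\lesssim|v_i(t_k)|\lesssim2^{-ck}R_*\lesssim R_*^{-\e'}\rho_k^{1+\e}\lesssim R_*^{\e-\e'}\rho_k .
\]
On the other hand $\sum_{i=1}^nb_i(t_k)\asymp\rho_k>0$. For small $r$ there must be an index $j\notin I$ with $b_j(t_k)\gtrsim\rho_k$. Together with \eqref{old}, this proves the proposition.
\end{proof}

We can now prove the main result.

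\begin{theorem}\label{thm:finite}
Let $g$ have a Lipschitz continuous gradient. Assume \eqref{H} at $\bar x$ for some $\nu\in(0,1]$, with $A$ positive definite and having simple eigenvalues. Let $x$ be the trajectory of the landing rule, with $(x^0,v^0)\ne(\bar x,0)$. Suppose that, for some $t$, the connected component $\mathcal K$ of $\{g\le E(t)\}$ that contains $x(t)$ is compact and has $\bar x$ as its only critical point. Then $T<+\infty$ and, for some constant $c$,
\[
x(t)\to\bar x,\qquad\dot x(t)\to0,\qquad a(t)=\frac c{T-t}+O(T-t)\qquad\text{as }t\to T.
\]
\end{theorem}

The hypothesis on $\mathcal K$ holds for every initial state if $g$ is strongly convex. For nonconvex $g$ it holds as soon as the state is close enough to $(\bar x,0)$.

\begin{proof}
From the given time on, the position stays in $\mathcal K$ and the velocity is bounded. Suppose that every attempt is abandoned, so that there are infinitely many rounds. The states at which the closing phases with $a=1$ begin have a cluster point. Since $E$ converges, the solution with $a=1$ issued from that point has constant energy on $[0,1]$. It is therefore an equilibrium, and must be $(\bar x,0)$. By Lemma~\ref{lem:local}, the state eventually stays in $U$ and $R(t)\to0$. By uniqueness of solutions, $R$ does not vanish there.

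Fix $M\ge n$ with $A\in\mathcal A_M$ and $1/M\le\nu$. Since $\sum_ib_i\asymp R$ in $U$, the amplitude hypothesis of Proposition~\ref{prop:attempt} holds for $m=1$ with a fixed $\kappa$. In a sufficiently late round with parameter $M$, the proposition applies successively for $m=1,\dots,n$. It shows that the attempt of order $n$ is not abandoned, a contradiction.

So some attempt is never abandoned, and $T<+\infty$. During its landing $\|u\|\le\tau_k^{2n}$, which gives the formula for $a$. Since $\int^Ta=+\infty$ and $\n g(x(t))$ is bounded, the variation of constants formula gives $\dot x(t)\to0$, and $x(t)$ has a limit. By (T1), $R(t_k)^{1+\e_m}\le\|\dot x(t_k)\|\to0$. The limit is thus a critical point in $\mathcal K$, that is, $\bar x$.
\end{proof}

\begin{remark}
The landing rule uses exact gradients along a curve and makes infinitely many corrections before time $T$. Theorem~\ref{thm:finite} concerns the differential equation. It makes no claim about the number of gradient evaluations of a discrete method, and we have not tried to make $T$ small.
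\end{remark}

\section{Convergence rates under the KL inequality}\label{sec:KL}

We now describe a second rule, which needs no assumption on the spectrum. After a linear change of time we may assume $L=1$. Put $q=1/(8\sqrt n)$ and $h=1/(4n)$. The \emph{restart rule} starts at a noncritical point and alternates the following two phases, beginning with the first.

\medskip\noindent\textbf{Braking.}
Let $(x,v)$ be the current state. If $\n g(x)=0$, the rule stops, having arrived at a critical point in finite time. If $v=0$, the phase is skipped. Otherwise use a constant friction $\Lambda\ge1$ for the time $\Lambda^{-1/2}$. We take $\Lambda$ so large that the length $\ell$ of the path, the final state $(x^+,v^+)$ and $\gamma=\|\n g(x^+)\|$ satisfy
\begin{equation}\label{brake}
\ell\le\min\{\|v\|,\|v\|^2\},\quad g(x^+)\le g(x)+\tfrac14\|v\|^2,\quad \gamma>0,\quad\|v^+\|\le\tfrac q4\min\{\gamma,\gamma^2\}.
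\end{equation}
Such a $\Lambda$ can be computed in advance from $\|v\|$ and $\|\n g(x)\|$. Indeed, let $R$ be their sum. By Gronwall's inequality the gradient stays bounded by $3R$ during the phase. The speed after time $s$ is then at most $e^{-\Lambda s}\|v\|+3R/\Lambda$, and $\ell\le4R/\Lambda$.

\medskip\noindent\textbf{Flight.}
The $k$-th flight starts at time $t_k$ from a state $(x_k,v_k)$ and uses $a=0$. Put $G_k=\n g(x_k)$ and $\gamma_k=\|G_k\|$. At time $t_k+\frac12$, choose a probability measure $\hat\mu$ on $[0,1]$ with at most $n$ atoms that minimizes
\begin{equation}\label{prony}
\max_{0\le l\le2n}\Big|\frac{\ip{\n g(x(t_k+lh))}{G_k}}{\gamma_k^2}-\int\cos(lh\omega)\,d\hat\mu(\omega)\Big|.
\end{equation}
Let $\hat\omega$ be an atom of largest mass. The duration $d_k$ of the flight is the first $s\ge\frac12$ at which either $s\hat\omega=\pi/2$ or one of the inequalities
\begin{equation}\label{guard}
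qs\gamma_k<\|\dot x(t_k+s)\|<2s\gamma_k
\end{equation}
fails. A \emph{cycle} is a flight together with the braking that follows it.

\begin{lemma}\label{lem:descent}
Along a bounded trajectory every flight ends. The $k$-th cycle has duration at most $6d_k^2$ and length at most $6d_k^2\gamma_k$, and
\begin{equation}\label{descent}
g(x_{k+1})\le g(x_k)-\tfrac18q^2d_k^2\gamma_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $s\le\frac12$, the Lipschitz continuity of $\n g$ and \eqref{brake} give
\[
\|\dot x(t_k+s)+sG_k\|\le\|v_k\|\cosh s+\gamma_k(\sinh s-s)\le\gamma_k/10 .
\]
So the speed is at most $\gamma_k$ for $s\le\frac12$, and \eqref{guard} holds at $s=\frac12$. The speed is bounded during a flight by conservation of energy, so \eqref{guard} cannot hold for ever. The final velocity $v$ of the flight satisfies $qd_k\gamma_k\le\|v\|\le2d_k\gamma_k$. The flight has length at most $2d_k^2\gamma_k$, and the braking has length at most $\|v\|$ and duration at most $1$. Conservation of energy and \eqref{brake} give $g(x_{k+1})\le g(x_k)+\frac12\|v_k\|^2-\frac14\|v\|^2$. All claims now follow from $d_k\ge\frac12$ and $\|v_k\|\le q\gamma_k/4$.
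\end{proof}

\begin{theorem}\label{thm:KL}
Let $g$ be a KL function and assume that the trajectory of the restart rule is bounded. Then it has finite length and converges to a critical point $\bar x$. Suppose that it does not arrive in finite time and that $g$ has \L{}ojasiewicz exponent $\theta$ at $\bar x$.
\begin{itemize}
\item[(i)] If $\theta\in(\frac12,1)$, then $\|x(t)-\bar x\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$.
\item[(ii)] If $\theta\le\frac12$ and $g$ is twice differentiable at $\bar x$, then $\|x(t)-\bar x\|^{1/t}\to0$.
\item[(iii)] If $\theta\le\frac12$ and \eqref{H} holds, then $\|x(t)-\bar x\|\le\exp(-e^{c_0t})$ for some $c_0>0$ and all large $t$.
\end{itemize}
In (ii) and (iii) the Hessian at $\bar x$ may be singular or indefinite.
\end{theorem}

\begin{proof}
We may assume that there are infinitely many cycles. The first part follows the scheme of \cite{ABS,BST}. By \eqref{descent}, $g(x_k)$ decreases strictly to a limit $\bar g$ and $\gamma_k\to0$. Put $D_k=g(x_k)-\bar g>0$, and apply Lemma~\ref{lem:KL} to the set of cluster points of $(x_k)$. For large $k$, the concavity of $\varphi$ gives
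\begin{equation}\label{tele}
\varphi(D_k)-\varphi(D_{k+1})\ge\varphi'(D_k)(D_k-D_{k+1})\ge\tfrac18q^2d_k^2\gamma_k .
\end{equation}
By Lemma~\ref{lem:descent} the length is finite, so the trajectory converges to a critical point $\bar x$. If the exponent is $\theta$, then \eqref{tele} holds with $\varphi(s)=Cs^{1-\theta}$, and for large $k$
\begin{equation}\label{tail}
\sup_{t\ge t_k}\|x(t)-\bar x\|\le6\sum_{j\ge k}d_j^2\gamma_j\lesssim D_k^{1-\theta}.
\end{equation}

\medskip\noindent\textbf{Case $\theta>\frac12$.}
By \eqref{descent}, $D_k-D_{k+1}\gtrsim d_k^2D_k^{2\theta}$. This gives both $D_{k+1}^{1-2\theta}-D_k^{1-2\theta}\gtrsim d_k^2$ and $d_k^2\lesssim D_k^{1-2\theta}$. Hence $t_{k+1}\lesssim D_k^{1-2\theta}$, and (i) follows from \eqref{tail}.

\medskip\noindent\textbf{Case $\theta\le\frac12$.}
We may take $\theta=\frac12$, so that $D_k\lesssim\gamma_k^2$. Then \eqref{tail} gives $\sum_{j\ge k}\gamma_j\lesssim\gamma_k$ and, for some $C_0\ge1$,
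\begin{equation}\label{apriori}
d_k\lesssim1,\qquad\gamma_j\lesssim\gamma_k\quad(j\ge k),\qquad\|x(t)-\bar x\|\le C_0\gamma_k\quad(t\ge t_k).
\end{equation}
Let $A=\n^2g(\bar x)$ and
\[
w(r)=r+\sup_{0<\|x-\bar x\|\le r}\frac{\|\n g(x)-A(x-\bar x)\|}{\|x-\bar x\|},
\]
so that $w(r)\to0$ as $r\to0$. Fix a large $k$ and put $\eta=w(C_0\gamma_k)$. Let $\mathsf C(s)=\cos(s\sqrt A)$, defined by its power series, and $\mathsf S(s)=\int_0^s\mathsf C$. For $j\ge k$ and $0\le s\le d_j$, the variation of constants formula, \eqref{brake} and \eqref{apriori} give
\begin{equation}\label{flight}
\begin{gathered}
\n g(x(t_j+s))=\mathsf C(s)G_j+O(\eta\gamma_j),\qquad \dot x(t_j+s)=-\mathsf S(s)G_j+O(\eta\gamma_j),\\
G_{j+1}=\mathsf C(d_j)G_j+O(\eta\gamma_j).
\end{gathered}
\end{equation}
Let $\omega_1^2,\dots,\omega_N^2$ be the distinct positive eigenvalues of $A$, with $\omega_i\in(0,1]$ and spectral projections $P_i$. Let $P_0$ be the spectral projection for $(-\infty,0]$. Since $\cosh\ge1$, \eqref{flight} gives $\|P_0G_j\|\le\|P_0G_{j+1}\|+O(\eta\gamma_j)$. Summing, we obtain
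\begin{equation}\label{P0}
\|P_0G_j\|\lesssim\eta\gamma_j .
\end{equation}
In particular $N\ge1$.

Put $p_i=\|P_iG_j\|^2/\gamma_j^2$ for $i\ge1$. By \eqref{flight} and \eqref{P0}, the normalization of $\sum_ip_i\delta_{\omega_i}$ is a competitor in \eqref{prony} with error $O(\eta)$. The functions $\cos(lh\omega)$ span the polynomials of degree at most $2n$ in $\cos h\omega$. For each fixed such polynomial $Q$ we therefore have
\[
\int Q(\cos h\omega)\,d\hat\mu(\omega)=\sum_ip_iQ(\cos h\omega_i)+O(\eta).
\]
The atom $\hat\omega$ has mass at least $1/n$. Taking $Q(\zeta)=\prod_i(\zeta-\cos h\omega_i)^2$ shows that there is an index $i=i(j)$ with $|\hat\omega-\omega_i|\lesssim\sqrt\eta$. Next take for $Q$ the square of the Lagrange polynomial that equals $1$ at $\cos h\omega_i$ and $0$ at the other nodes. This gives $p_i\ge1/n-O(\sqrt\eta)$, and so
\begin{equation}\label{dom}
\|P_{i(j)}G_j\|\ge\gamma_j/(2\sqrt n).
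\end{equation}
For $s\le d_j$ we have $\omega_is\le\pi/2+O(\sqrt\eta)$, hence $\sin(\omega_is)/\omega_i\ge s/2$. By \eqref{flight}--\eqref{dom},
\[
2qs\gamma_j-O(\eta\gamma_j)\le\|\dot x(t_j+s)\|\le s\gamma_j+O(\eta\gamma_j).
\]
So \eqref{guard} does not fail, and $d_j=\pi/(2\hat\omega)$. By \eqref{flight},
\[
\|P_{i(j)}G_{j+1}\|\lesssim\sqrt\eta\,\gamma_j,\qquad\|P_lG_{j+1}\|\le\|P_lG_j\|+O(\eta\gamma_j)\quad(1\le l\le N).
\]
Since $N\le n$, there are $k\le j<j'\le k+n$ with $i(j)=i(j')=i$. The last two bounds and \eqref{dom} give $\gamma_{j'}\le2\sqrt n\|P_iG_{j'}\|\lesssim\sqrt\eta\,\gamma_k$. By \eqref{apriori} we conclude that
\begin{equation}\label{key}
\gamma_{k+n}\lesssim\gamma_k\sqrt{w(C_0\gamma_k)} .
\end{equation}
Thus $\gamma_{k+n}/\gamma_k\to0$. Under \eqref{H} we get $\gamma_{k+n}\le\gamma_k^{1+\nu/3}$ for large $k$. Since $t_k\asymp k$, statements (ii) and (iii) follow from \eqref{apriori}.
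\end{proof}

Rates for the function values follow from $|g(x)-g(\bar x)|\le\frac L2\|x-\bar x\|^2$.

\section{On the optimality of the rates and the strongly convex case}\label{sec:lower}

Let $A$ be positive definite and $0<\e<\lambda_{\min}(A)/2$. Denote by $\mathcal G_\e(A)$ the class of functions $g$ for which $x\mapsto\n g(x)-Ax$ is $\e$-Lipschitz continuous. They are strongly convex, and we write $\bar x$ for the minimizer. The next theorem applies to all feedback rules, including those that use derivatives of every order.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. Fix an initial state and a feedback rule on $\mathcal G_\e(A)$.
\begin{itemize}
\item[(i)] There are $g\in\mathcal G_\e(A)$ and $C$ such that $\|x(t)-\bar x\|\ge e^{-C(1+t)}$ for all $t<T_g$.
\item[(ii)] There is $g\in\mathcal G_\e(A)\cap C^2$ with $\n^2g(\bar x)=A$ such that $\|x(t)-\bar x\|$ is bounded away from zero on every bounded subinterval of $[0,T_g)$.
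\item[(iii)] If $A$ has a multiple eigenvalue, the function in (ii) can be taken of class $C^\infty$. Moreover, for every $k\ge2$ there are $g\in\mathcal G_\e(A)\cap C^k$ with $\n^2g(\bar x)=A$ and $C$ such that
\[
\|x(t)-\bar x\|\ge\exp(-e^{C(1+t)})\qquad\text{for all }t<T_g .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Choose two orthogonal eigenvectors of $A$, with eigenvalues $\lambda$ and $\lambda+\Delta$, where $\Delta\ge0$ and, in case (iii), $\Delta=0$. We only use functions that are the sum of a function on the plane they span and the quadratic form $\frac12\ip{Ax}x$ on its orthogonal complement. The projection of the trajectory onto the plane then solves \eqref{HB} with the same friction. So we may assume $n=2$.

\medskip\noindent\textbf{Step 1: the construction.}
Let $\chi$ be smooth, equal to $1$ on the ball $B(0,\frac14)$ and supported in $B(0,\frac12)$. Let $0<\eta_j\le\eta_*\le\frac1{10}$ be numbers to be chosen later, and put
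\[
r_0=1,\qquad\delta_j=\eta_jr_j,\qquad r_{j+1}=\delta_j/4 .
\]
Choose $z_0$ with $\|x^0-z_0\|>1$, and let $g_0(x)=\frac12\ip{A(x-z_0)}{x-z_0}$.

Suppose that $g_j$ has been defined and that $\n g_j(x)=A(x-z_j)$ on $\overline B(z_j,5r_j)$. Let $t_j$ be the first time at which the trajectory for $g_j$ satisfies $\|x-z_j\|=r_j$. If there is no such time, we stop and put $g=g_j$. Otherwise choose $d_j$ with
\begin{equation}\label{shift}
\|d_j\|=\delta_j,\qquad\ip{d_j}{\dot x(t_j)}=0,\qquad\ip{d_j}{x(t_j)-z_j}\le0,
\end{equation}
and set
\[
z_{j+1}=z_j+d_j,\qquad g_{j+1}=g_j-p_j,\qquad p_j(x)=\chi\Big(\frac{x-z_j}{r_j}\Big)\ip{Ad_j}{x-z_j}.
\]
Then $\n g_{j+1}(x)=A(x-z_{j+1})$ on $B(z_j,r_j/4)$, and this ball contains $\overline B(z_{j+1},5r_{j+1})$. If the construction never stops, put $g=\lim_j g_j$.

We have $\|D^lp_j\|_\infty\le C_l\eta_jr_j^{2-l}$. For $l\ge2$ these derivatives are supported in the annuli $r_j/4\le\|x-z_j\|\le r_j/2$, which are pairwise disjoint. For small $\eta_*$, all $g_j$ and $g$ therefore belong to $\mathcal G_\e(A)$. The minimizer $\bar x$ of $g$ is the last $z_j$ or the limit of the $z_j$, and it lies in none of these annuli. Consequently, for $k\ge2$,
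\begin{equation}\label{reg}
\eta_jr_j^{2-k}\to0\quad\Longrightarrow\quad g\in C^k\ \text{ and }\ \n^2g(\bar x)=A .
\end{equation}
The functions $g_{j+1}$ and $g$ differ from $g_j$ only in $\overline B(z_j,r_j/2)$. By Definition~\ref{def:fb}, their trajectories coincide with that of $g_j$ on $[0,t_j]$.

\medskip\noindent\textbf{Step 2: the time between two scales.}
We claim that, whenever $t_{j+1}$ exists,
\begin{equation}\label{gap}
t_{j+1}-t_j\ge c_1\frac{\eta_j}{\eta_j+\Delta},
\end{equation}
where $c_1>0$ depends only on $A$ and $\chi$. Consider the trajectory for $g_{j+1}$ and put $y=x-z_{j+1}$. Everywhere, $\|\n g_{j+1}(x)\|\lesssim\|y\|$ and $g_{j+1}(x)-\min g_{j+1}\lesssim\|y\|^2$. Let $t'$ be the first time in $[t_j,t_{j+1}]$ at which $\|\dot x\|\le\|y\|$ or $\|y\|=\delta_j/2$. It exists because $\|y(t_j)\|>\delta_j/2>\|y(t_{j+1})\|$.

Suppose first that $\|\dot x(t')\|\le\|y(t')\|$. Since the energy is nonincreasing, $\|\dot x\|\lesssim\|y(t')\|$ after time $t'$. But $\|y(t_{j+1})\|=\delta_j/4\le\|y(t')\|/2$. Hence $t_{j+1}-t'\gtrsim1$, and \eqref{gap} holds.

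Otherwise $\|\dot x\|>\|y\|$ on $[t_j,t']$, and $\|y(t')\|=\delta_j/2$. Let $\mathbf n$ be a continuous unit normal to the trajectory on this interval. Since the friction force is tangential,
\begin{equation}\label{turn}
\|\dot{\mathbf n}\|=\frac{|\ip{\n g_{j+1}(x)}{\mathbf n}|}{\|\dot x\|}\lesssim1 .
\end{equation}
If the tangent turns by more than one radian, then $t'-t_j\gtrsim1$ and we are done. If it does not, the arc has length at most $2\|x(t')-x(t_j)\|\le4r_j$, so it lies in $\overline B(z_j,5r_j)$. There $\n g_{j+1}(x)=\lambda y+O(\delta_j+\Delta r_j)$. By \eqref{turn}, the quantity $b=\ip y{\mathbf n}$ satisfies
\[
|\dot b|=|\ip y{\dot{\mathbf n}}|\le|\ip{\n g_{j+1}(x)}{\mathbf n}|\lesssim|b|+\delta_j+\Delta r_j .
\]
By \eqref{shift} we have $|b(t_j)|\ge\delta_j$, whereas $|b(t')|\le\delta_j/2$. The passage of $|b|$ from $\delta_j$ to $\delta_j/2$ takes a time $\gtrsim\delta_j/(\delta_j+\Delta r_j)$. This proves \eqref{gap}.

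\medskip\noindent\textbf{Step 3: the choice of $\eta_j$.}
Whether or not the construction stops, Steps 1 and 2 show that, for every $j$, the trajectory for $g$ satisfies
\[
\|x(t)-\bar x\|\ge r_j/2\qquad\text{if }t<T_g\text{ and }t\le S_j:=c_1\sum_{i<j}\frac{\eta_i}{\eta_i+\Delta}.
\]
For (i), take $\eta_j=\eta_*$. Then $S_j\gtrsim j$ and $r_j=(\eta_*/4)^j$. For (ii), take $\eta_j=\eta_*/(j+1)$. Then $S_j\to+\infty$, and \eqref{reg} applies with $k=2$.

In case (iii), $S_j=c_1j$ for every choice of the $\eta_j$. With $\eta_j=\eta_*r_j^j$, \eqref{reg} applies for all $k$. With $\eta_j=\eta_*r_j^k$, it applies for the given $k$, and $\log(1/r_j)\lesssim(k+1)^j$. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Statements 4 and 5 follow from Theorem~\ref{thm:lower} with $\e\le L-\|A\|$.

For the other statements, normalize $L=1$ and combine the two rules. The $j$-th round of the landing rule lasts at most $N_j=\lceil n(W+2)\rceil+1$, where $W$ is the constant of Lemma~\ref{lem:align} for the parameter $M_j$. Call $n+1$ consecutive cycles of the restart rule a \emph{block}. After the $j$-th round we insert one braking and $N_{j+1}$ blocks.

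If the combined rule has $T<+\infty$, then either a braking was to start at $\bar x$ or an attempt is never abandoned. In the second case the last paragraph of the proof of Theorem~\ref{thm:finite}, which does not use \eqref{H}, shows that $x(t)\to\bar x$. In both cases the trajectory arrives at $\bar x$ in finite time.

Suppose now that $T=+\infty$. The inserted phases do not increase the energy, so the first paragraph of that proof gives $R(t)\to0$. Under the hypotheses of statement 1, its second paragraph gives a contradiction. This proves statement 1.

In general, strong convexity, Lemma~\ref{lem:local}(i) and \eqref{descent} imply \eqref{apriori}. The blocks thus have bounded duration. By the choice of their number, the number of blocks completed by time $t$ is $\gtrsim t$ for large $t$. At the end of each braking, $E-\min g=(1+o(1))(g(x)-\min g)$ by \eqref{brake}. By \eqref{descent} and strong convexity, every late cycle therefore reduces $E-\min g$ by a fixed factor. This gives exponential convergence.

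Finally, let $g$ be twice differentiable at $\bar x$. Then $P_0=0$, and the derivation of \eqref{key} uses only \eqref{apriori} and $n+1$ consecutive cycles. By Lemma~\ref{lem:local}(i), the values $R$ and $R'$ at the beginnings of two successive late blocks satisfy $R'\lesssim R\sqrt{w(C_0R)}$. Statements 2 and 3 follow as in Theorem~\ref{thm:KL}.
\end{proof}

\appendix

\section{On the KL property}\label{app}

For $\eta>0$, let $\Theta_\eta$ consist of the concave continuous functions $\varphi:[0,\eta)\to[0,+\infty)$ that vanish at $0$ and are of class $C^1$ with $\varphi'>0$ on $(0,\eta)$.

\begin{definition}
A differentiable function $g$ is a \emph{KL function} if for every $\bar x$ there are $\eta>0$ and $\varphi\in\Theta_\eta$ such that $\varphi'(g(x)-g(\bar x))\|\n g(x)\|\ge1$ for all $x$ near $\bar x$ with $0<g(x)-g(\bar x)<\eta$. It has \emph{\L{}ojasiewicz exponent} $\theta\in(0,1)$ at $\bar x$ if $|g(x)-g(\bar x)|^\theta\le C\|\n g(x)\|$ near $\bar x$.
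\end{definition}

Real analytic functions and differentiable semialgebraic functions are KL functions. We use the following uniform version of the inequality, which is \cite[Lemma~6]{BST}.

\begin{lemma}\label{lem:KL}
Let $g$ be a KL function that takes a constant value $\bar g$ on a compact set $\Omega$. There are $\e,\eta>0$ and $\varphi\in\Theta_\eta$ such that $\varphi'(g(x)-\bar g)\|\n g(x)\|\ge1$ whenever $\operatorname{dist}(x,\Omega)<\e$ and $0<g(x)-\bar g<\eta$.
\end{lemma}

\end{document}
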